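# The Bramble–Pasciak conjugate gradient method beyond its scaling limit for Stokes equations with uniform random viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bramble–Pasciak conjugate gradient method for stochastic Galerkin Stokes systems contains a scaling parameter $a$. Its theory ends at a value $a^*$, beyond which the underlying bilinear form is indefinite. We determine the asymptotic convergence factor for all $a>0$ outside a countable set. We assume exact arithmetic, a fixed finite element space, mean-based preconditioners, a deterministic right-hand side and a zero initial guess. The viscosity is affine in finitely many uniform random variables and has one positive mode. We consider the first $k$ iterations at chaos degree $k$, as $k\to\infty$. The factor, taken as a lower limit, is determined by the spectrum together with a set of minimal capacity which need not contain the spectrum. The method remains convergent in an interval above $a^*$ whose length does not depend on the mesh. For a spatially constant viscosity, exact Laplace solves and generic data, we find the exact limit for the scaling: the method converges for every viscosity range as long as the spectrum is real, and otherwise diverges exponentially once the largest viscosity is large enough.

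## 1. Introduction

Stochastic Galerkin finite element (SGFE) discretizations of Stokes flow with random viscosity lead to large coupled saddle point systems. Müller, Ullmann and Lang [1] solve them with the Bramble–Pasciak conjugate gradient (BPCG) method [2]. The method is a conjugate gradient iteration in a nonstandard inner product, which exists when a scaling parameter $a$ lies below the smallest eigenvalue of the preconditioned SGFE Laplacian. The iteration counts are then bounded independently of the chaos degree $k$.

This eigenvalue is expensive to compute, and Ritz values overestimate it. It is therefore of interest that the experiments in [1, Table 1] converge with scalings up to ten times too large. The authors point out that no theory covers these runs. We ask for which scalings the method actually converges at a rate independent of $k$.

Sharp eigenvalue estimates for admissible scalings are given in [3]. For larger scalings, the eigenvalues may become complex but stay in the right half-plane [4, 5]. This helps with minimal residual methods, but BPCG then no longer minimizes a norm. Other work avoids the condition by changing the preconditioner; see [6] and the recent systematic comparison [7]. With an indefinite form, BPCG is a special biconjugate gradient method [8]. For such methods, exact breakdown is known to be exceptional [9], and there are error bounds under an assumed inf-sup condition on the Krylov spaces [10]. We are not aware of an earlier a priori convergence rate for BPCG with an indefinite form.

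We obtain the following results. They hold under the assumptions listed in the abstract, for all but countably many $a$.

- The residuals satisfy $\liminf\|r_n\|^{1/n}=\exp(\max_\Lambda g-g(0))$. Here $\Lambda$ is the part of the spectrum excited by the data, and $g$ is the Green function of a second compact set $\Sigma$ (Theorem 5.1).
- Slightly above $a^*$, a bound of the usual conjugate gradient type remains valid up to a factor $\exp(C(1-a^*/a)^{1/4})$, with $C$ independent of the mesh (Theorem 5.3).
- For spatially constant viscosity, exact Laplace solves and generic data, an explicit number $a^{**}\ge a^*$ separates the scalings that work for every upper viscosity bound from those that do not (Theorem 6.2). Beyond $a^{**}$, the residual can grow exponentially in $k$ on whole intervals of scalings.

The cause of the divergence is the analytic density of the random variables. The scalars computed by BPCG depend only on one analytic function, and this function can be continued through the spectrum. The Ritz values follow its cheapest system of branch cuts and can miss parts of the spectrum altogether.

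The link between Lanczos methods and Padé approximation is classical [8], as is the use of Green functions for Krylov methods [11]. Our main external tool is Stahl's theory of Padé approximants [12, 13]. It gives convergence in capacity, which says nothing about a prescribed point, and locally uniform convergence of a subsequence can fail even for algebraic functions [14]. Since residual polynomials are normalized at the origin, we prove an additional pointwise statement.

Section 2 introduces the system and the solver, and section 3 analyzes the preconditioned matrices. We treat the Padé denominators in section 4 and derive the convergence factor in section 5. Section 6 is devoted to spatially constant viscosity, and section 7 concludes.

## 2. Matrix formulation and iterative solver

We recall the setting of [1] and remove the chaos degree from the problem.

### 2.1. The SGFE system

Let $y$ be uniformly distributed on $\Xi=[-\sqrt3,\sqrt3]^M$. The finite element Laplacian weighted with the viscosity is $A(y)=A_0+\sum_{m=1}^M y_mA_m$, and it is symmetric positive definite on $\Xi$. We consider

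$$\begin{bmatrix}A(y)&B^T\\B&0\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\t\end{bmatrix}\ne0, \tag{2.1}$$

where $f$ and $t$ do not depend on $y$ and $B$ has full row rank. For enclosed flow, constant pressures are factored out. The SGFE system is the Galerkin projection of (2.1) onto the polynomials of total degree at most $k$.

**Assumption 2.1.** The matrix $A_1$ is positive definite.

This assumption is in force throughout. It holds for a spatially constant random viscosity. It also holds for the exponential covariance in [1], whose first Karhunen–Loève mode is positive.

Let $\widetilde A$ and $\widetilde S$ be deterministic symmetric positive definite preconditioners, such as a multigrid V-cycle and the diagonal of the pressure mass matrix. We set $a^*=\min_{y\in\Xi}\lambda_{\min}(\widetilde A^{-1}A(y))$ and choose positive constants with

$$a^*\widetilde A\le A(y)\le\bar a\widetilde A,\qquad \underline\beta\widetilde S\le B\widetilde A^{-1}B^T\le\bar\beta\widetilde S,\qquad 2\sqrt3\,A_1\ge c_1\widetilde A. \tag{2.2}$$

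Under the hypotheses of [1, Lemmas 7.1 and 7.3], and for a uniformly positive first mode, these constants have positive bounds independent of the mesh and of $M$. The smallest eigenvalue of the preconditioned SGFE Laplacian decreases to $a^*$ as $k\to\infty$. Hence any $a>a^*$ violates the scaling condition for all large $k$.

### 2.2. The BPCG method

The preconditioner is $\begin{bmatrix}a\widetilde A&0\\B&-\widetilde S\end{bmatrix}$. We put

$$\hat A=a^{-1}\widetilde A^{-1/2}A(y)\widetilde A^{-1/2},\quad \hat B=a^{-1/2}\widetilde S^{-1/2}B\widetilde A^{-1/2},\quad \hat f=(a\widetilde A)^{-1/2}f,\quad \hat t=\widetilde S^{-1/2}t.$$

In the corresponding coordinates, the preconditioned matrix, the Bramble–Pasciak form and the residual of the zero initial guess are

$$T(y)=\begin{bmatrix}\hat A&\hat B^T\\\hat B(\hat A-I)&\hat B\hat B^T\end{bmatrix},\qquad H(y)=\begin{bmatrix}\hat A-I&0\\0&I\end{bmatrix},\qquad r_0=\begin{bmatrix}\hat f\\\hat B\hat f-\hat t\end{bmatrix}.$$

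The matrix $T$ is nonsingular and $HT$ is symmetric. For $a<a^*$, both $H$ and $HT$ are positive definite [2]. With $[v,w]=\mathbb E(v^THw)$, $z_0=0$ and $s_0=r_0$, the method reads

$$\gamma_n=\frac{[r_n,r_n]}{[Ts_n,s_n]},\quad z_{n+1}=z_n+\gamma_ns_n,\quad r_{n+1}=r_n-\gamma_nTs_n,\quad s_{n+1}=r_{n+1}+\frac{[r_{n+1},r_{n+1}]}{[r_n,r_n]}s_n. \tag{2.3}$$

In the SGFE method, each product $Ts_n$ is projected onto the chaos space. Since $T$ is affine in $y$, the vectors $r_n$ and $s_n$ have degree at most $n$. Consequently, **the first $k$ iterations at chaos degree $k$ coincide with those of (2.3)**.

We write $|\cdot|$ for the Euclidean norm and $\|v\|^2=\mathbb E|v|^2$. The number $\|r_n\|$ is equivalent to the Euclidean residual norm used in [1], with constants independent of $n$ and $k$.

## 3. Analysis of the preconditioned matrices

We locate the eigenvalues of $T(y)$ and relate residual norms to maximum norms of polynomials. Let

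$$\varepsilon=\sqrt{\max\{0,1-a^*/a\}},\qquad \mathbb D=\{\lambda\in\mathbb C:|\lambda-1|\le\varepsilon\},\qquad l=\frac{\underline\beta}{\bar a+\underline\beta}.$$

If $z=(u,p)$ is an eigenvector of $T(y)$ for $\lambda$, then $p=(1-1/\lambda)\hat Bu$ and

$$\big(\hat A-\lambda I+(1-1/\lambda)\hat B^T\hat B\big)u=0. \tag{3.1}$$

We normalize $|u|=1$ and put $\alpha=u^*\hat Au\ge1-\varepsilon^2$ and $\beta=|\hat Bu|^2$. Then

$$\lambda^2-(\alpha+\beta)\lambda+\beta=0,\qquad\text{equivalently}\qquad \alpha-1=(\lambda-1)(1-\beta/\lambda). \tag{3.2}$$

Inclusions like the one in part (b) of the next lemma are known [4, 5].

**Lemma 3.1.**

(a) *For fixed $y_2,\dots,y_M$, a given number is an eigenvalue of $T(y)$ for only finitely many $y_1$.*

(b) *For $y\in\Xi$, every eigenvalue $\lambda\notin\mathbb D$ is real and semisimple and lies in $[l,(\bar a+\bar\beta)/a]$. Its real eigenvectors satisfy*

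$$z^THz=(\lambda-1)(1-\beta/\lambda^2)>0. \tag{3.3}$$

*Proof.* The determinant of the matrix in (3.1) is a polynomial in $y_1$. Its leading coefficient is nonzero by Assumption 2.1, which proves (a).

A nonreal root of (3.2) satisfies $|\lambda-1|^2=1-\alpha\le\varepsilon^2$. A real eigenvalue lies in $(0,\alpha+\beta]$. If $\lambda<1-\varepsilon$, then $\hat A-\lambda I$ is positive definite and $u=-(\hat A-\lambda I)^{-1}\hat B^Tp$. Thus $p\ne0$ and

$$\frac{\lambda}{1-\lambda}|p|^2=p^T\hat B(\hat A-\lambda I)^{-1}\hat B^Tp\ge\frac{\underline\beta}{\bar a}|p|^2,$$

which gives $\lambda\ge l$. By (3.2),

$$z^THz=\alpha-1+(1-1/\lambda)^2\beta=(\lambda-1)(1-\beta/\lambda^2)=\frac{(\lambda-1)^2-(1-\alpha)}{\lambda}.$$

This is positive outside $\mathbb D$. A Jordan chain $(T-\lambda I)w=z$ would give $z^THz=0$. ∎

Let $\chi(\lambda,y)$ be the monic minimal polynomial of $r_0$ with respect to $T$ over the field $\mathbb R(y)$. It divides the characteristic polynomial, so its coefficients are polynomials in $y$ by Gauss's lemma. The *excited spectrum* is

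$$\Lambda=\{\lambda\in\mathbb C:\chi(\lambda,y)=0\text{ for some }y\in\Xi\}.$$

By Lemma 3.1, this is a compact subset of the open right half-plane. Varying $y_1$ shows that each of its points lies on a nonconstant path in $\Lambda$.

**Lemma 3.2.** *Let $U$ be a bounded neighborhood of $\Lambda$. There is a constant $C$ such that all real polynomials $q$ of degree at most $n$, $n\ge2$, satisfy*

$$n^{-C}\max_\Lambda|q|\le\|q(T)r_0\|\le C\sup_U|q|.$$

*Proof.* The vector $\chi(\lambda,y)(\lambda I-T(y))^{-1}r_0$ is a polynomial in $(\lambda,y)$. Cauchy's formula on a contour around $\Lambda$ in $U$ gives the upper bound.

For the lower bound, let $e=\deg_\lambda\chi$ and $V=[r_0,Tr_0,\dots,T^{e-1}r_0]$. Then $q(T)V=Vq(K)$, where $K(y)$ is the companion matrix of $\chi$. Some $e\times e$ minor $\psi(y)$ of $V$ is a nonzero polynomial. By Cramer's rule, each entry $\varphi$ of $q(K)$ satisfies

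$$|\psi\varphi|\le C|q(T)r_0|\quad\text{on }\Xi.$$

One of these entries has $\max_\Xi|\varphi|\ge\max_\Lambda|q|/e$, and its degree is $O(n)$. By Markov's inequality, $|\varphi|$ is at least half its maximum on a subcube of side $cn^{-2}$. The $L^2$ norm of $\psi$ on such a subcube is at least $n^{-C}$, because the coefficients of top degree are invariant under translation. Integration proves the assertion. ∎

## 4. Padé approximation

We identify the residual polynomials with Padé denominators and determine their size, first in capacity and then at the origin.

### 4.1. The moment function

Let $\mu_j=[T^jr_0,r_0]$ and

$$F(\lambda)=\mathbb E\big(r_0^TH(\lambda I-T)^{-1}r_0\big).$$

This function is holomorphic outside $\Lambda$ and equals $\sum_{j\ge0}\mu_j\lambda^{-j-1}$ near infinity. We call $a$ *regular* if the Hankel matrices $(\mu_{i+j})_{0\le i,j<n}$ and $(\mu_{i+j+1})_{0\le i,j<n}$ are nonsingular for all $n$. In that case (2.3) never breaks down, and

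$$r_n=\pi_n(T)r_0/\pi_n(0), \tag{4.1}$$

where $F_n=\tau_n/\pi_n$ is the $n$th diagonal Padé approximant to $F$ at infinity [8]. The denominator $\pi_n$ has degree $n$. The remainder $R_n=\pi_nF-\tau_n$ has a zero of exact order $n+1$ at infinity.

**Lemma 4.1.** *All but countably many $a>0$ are regular. For regular $a$, the germ of $F$ at infinity continues analytically along every path avoiding a fixed finite set, has at most power growth at that set, and is multivalued.*

*Proof.* Each Hankel determinant is a rational function of $a$. Since $\Lambda$ is infinite, Lemma 3.2 shows that the vectors $T^jr_0$ are linearly independent over $\mathbb R$. Hence the determinants are positive for $a<a^*$, and each has finitely many zeros.

We use the regularity theorem for periods [15]. It states that the integral of an algebraic form of top degree over a compact cycle, in a one-parameter algebraic family of smooth varieties, satisfies a linear differential equation with rational coefficients and regular singularities.

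A coordinate of a uniformly distributed point of the sphere $S^2$ is uniform on $[-1,1]$. Thus, for large $|\lambda|$, the value $F(\lambda)$ is an integral over $(S^2)^M$. This is a cycle in a product of complex quadrics from which the hypersurface $\det(\lambda I-T(y))=0$ has been removed. The area form is algebraic, so the theorem gives the continuation and the growth bound.

If $F$ were single-valued, it would be rational. Its Hankel determinants would then eventually vanish. ∎

For a compact set $K$ of positive logarithmic capacity, $g_K$ denotes the Green function of its outer domain with pole at infinity, extended by zero. We refer to [16] for standard potential theory. For a continuum $K$, Koebe's growth theorem and $\operatorname{cap}K\ge\operatorname{diam}K/4$ give the classical estimate

$$g_K(\lambda)\le2\sqrt{\operatorname{dist}(\lambda,K)/\operatorname{diam}K}. \tag{4.2}$$

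**Theorem 4.2** (Stahl [12, 13]). *Let $F$ be as in Lemma 4.1. Consider the compact sets with connected complement outside which $F$ has a single-valued meromorphic continuation. Among those of minimal capacity there is a smallest one, $\Sigma$. With $g=g_\Sigma$, the following statements hold.*

(S1) *$\Sigma$ is a finite union of analytic arcs. Outside $\Sigma$, the function $(2\partial g/\partial\lambda)^2$ is rational, of degree at most the number of singular points of $F$.*

(S2) *$\Sigma$ lies in every convex compact set outside which $F$ is meromorphic.*

(S3) *The normalized zero counting measures of $\pi_n$ converge weakly to the equilibrium measure $\omega$ of $\Sigma$.*

(S4) *$|F-F_n|^{1/n}\to e^{-2g}$ in capacity on compact subsets of $\mathbb C\setminus\Sigma$.*

In particular, $g$ is continuous and vanishes on $\Sigma$. By (S2), $\Sigma$ lies in the convex hull of $\Lambda$. Hence $g(0)>0$, and the continuation of $F$ is holomorphic near the origin.

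Fix a circle $\Gamma=\{|\lambda|=R\}$ surrounding $\Lambda$. Let $\mathfrak m(\varphi)$ be the geometric mean of $|\varphi|$ on $\Gamma$. It is multiplicative, and polynomials satisfy

$$\mathfrak m(\varphi)\le\max_\Gamma|\varphi|\le2^{\deg\varphi}\,\mathfrak m(\varphi). \tag{4.3}$$

We scale the pair $(\pi_n,\tau_n)$ so that $\mathfrak m(\pi_ne^{-ng})=1$. Then

$$\frac1n\log|\pi_n(\lambda)|=\log\frac{R}{\operatorname{cap}\Sigma}+\frac1n\sum_{\pi_n(\zeta)=0}\log\frac{|\lambda-\zeta|}{\max\{R,|\zeta|\}}.$$

From (S3) we obtain

$$|\pi_n|\le e^{ng+o(n)}\ \text{ locally uniformly in }\mathbb C,\qquad |\pi_n|^{1/n}\to e^g\ \text{ locally in capacity in }\mathbb C\setminus\Sigma. \tag{4.4}$$

The first statement is the principle of descent. For the second, only $o(n)$ zeros lie near a compact set disjoint from $\Sigma$. The monic polynomial with these zeros has modulus at least $\eta^{o(n)}$ outside a set of capacity $\eta$.

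A set of small capacity misses most circles of a given range of radii about the origin. Therefore (S4), (4.4) and the maximum principle give

$$|R_n(0)|\le e^{-ng(0)+o(n)}. \tag{4.5}$$

### 4.2. The denominators at the origin

We need a lower bound for $|\pi_n(0)|$, although some zeros of $\pi_n$ may approach the origin. We begin with a chaining lemma. The reweighting in its proof is a form of the sphericalization of metric spaces [17].

**Lemma 4.3.** *Let $m$ be a power of two and $K\ge1$. Let $D\ge0$ be a symmetric function on $\{0,\dots,m\}^2$ which vanishes exactly on the diagonal. Assume that, for all indices,*

$$D(i,j)\le K\max\{D(i,s),D(s,j)\}, \tag{4.6}$$

$$D(i,j)D(s,s')\le4^w\max\{D(i,s)D(j,s'),\,D(s,j)D(i,s')\}, \tag{4.7}$$

*where $w$ is the difference between the largest and the smallest of the four indices. Then*

$$D(0,m)\le K^2\,4^{6m}\max_jD(j,j+1).$$

*Proof.* We use induction, the case $m=1$ being trivial. Let $(x,x')$ maximize $D$, and put

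$$\theta_j=\frac{\max\{D(j,x),D(j,x')\}}{D(x,x')},\qquad D'(i,j)=\frac{D(i,j)}{\theta_i\theta_j}.$$

By (4.6), we have $1/K\le\theta_j\le1$, so $D\le D'\le K^2D$. The function $D'$ again satisfies (4.7). Taking $s'=x$ and $s'=x'$ in (4.7) gives

$$D(i,j)\theta_s\le4^m\max\{D(i,s)\theta_j,\,D(s,j)\theta_i\}.$$

Thus $D'$ satisfies (4.6) with the constant $4^m$. We split at $s=m/2$ and apply the induction hypothesis to $D'$ on both halves:

$$D(0,m)\le D'(0,m)\le4^m\cdot4^{2m}\cdot4^{3m}\max_jD'(j,j+1)\le K^24^{6m}\max_jD(j,j+1).\qquad∎$$

**Lemma 4.4.** *For regular $a$, there is an increasing sequence $(n_i)$ with $n_{i+1}/n_i\to1$ along which $|\pi_n(0)|^{1/n}\to e^{g(0)}$.*

*Proof.* Define

$$\Delta_{ij}=\pi_i\tau_j-\pi_j\tau_i=\pi_jR_i-\pi_iR_j=\pi_i\pi_j(F_j-F_i).$$

For $i\ne j$, the behavior at infinity shows that this is a polynomial of exact degree $|i-j|-1$. Direct expansion gives

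$$\Delta_{ij}\pi_s=\Delta_{is}\pi_j+\Delta_{sj}\pi_i,\qquad \Delta_{ij}\Delta_{ss'}=\Delta_{is}\Delta_{js'}+\Delta_{sj}\Delta_{is'}. \tag{4.8}$$

Fix $\delta\in(0,1)$. For large $n$, choose a power of two $m\in[\delta n,2\delta n)$, and consider $D(i,j)=\mathfrak m(\Delta_{ij})$ for $n\le i,j\le n+m$. Below, $C$ denotes constants independent of $n$ and $\delta$.

The second identity in (4.8) and (4.3) give (4.7). We multiply the first identity by $e^{-sg}$, take the geometric mean on the left, and estimate the right side by its maximum on $\Gamma$. By (4.3) and (4.4), this gives (4.6) with $K=e^{Cm+o(n)}$.

Sets of small capacity cover only a small part of $\Gamma$. Hence (S4) and (4.4) hold for the indices $n$ and $n+m$ at a common point of $\Gamma$. At this point, $|F_{n+m}-F_n|=e^{-2ng+o(n)}$, and so $|\Delta_{n,n+m}|=e^{mg+o(n)}\ge1$. It follows that $D(n,n+m)\ge2^{-m}$.

Lemma 4.3 now provides $j\in[n,n+m)$ with $D(j,j+1)\ge e^{-Cm-o(n)}$. The polynomial $\Delta_{j,j+1}$ is constant, so we may evaluate it at the origin:

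$$e^{-Cm-o(n)}\le|\pi_{j+1}(0)R_j(0)-\pi_j(0)R_{j+1}(0)|.$$

By (4.5), one of the indices $s\in\{j,j+1\}$ satisfies $|\pi_s(0)|\ge e^{sg(0)-C\delta n-o(n)}$. Letting $\delta$ tend to zero sufficiently slowly produces the sequence. The matching upper bound is (4.4). ∎

## 5. Convergence of the BPCG method

We derive the convergence factor and then estimate it for scalings slightly above $a^*$.

### 5.1. The convergence factor

**Theorem 5.1.** *Let Assumption 2.1 hold and let $a>0$ be regular. Then the residuals of (2.3) satisfy*

$$\liminf_{n\to\infty}\|r_n\|^{1/n}=\rho(a):=\exp\Big(\max_{\Lambda}g_\Sigma-g_\Sigma(0)\Big). \tag{5.1}$$

*The lower limit is attained along a sequence with $n_{i+1}/n_i\to1$.*

*Proof.* We claim that

$$\|\pi_n(T)r_0\|^{1/n}\to\exp\max_\Lambda g. \tag{5.2}$$

The upper bound follows from Lemma 3.2, (4.4) and the continuity of $g$. For the lower bound, it suffices by Lemma 3.2 to estimate $\max_\Lambda|\pi_n|$.

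If $\max_\Lambda g>0$, every neighborhood of a maximizer contains a continuum in $\Lambda\setminus\Sigma$. This continuum has positive capacity, so the second part of (4.4) applies.

If $\max_\Lambda g=0$, we average the Bernstein–Walsh inequality $\log|\pi_n|\le\log\max_\Lambda|\pi_n|+ng_\Lambda$ over $\Gamma$. This gives

$$\max_\Lambda|\pi_n|\ge(\operatorname{cap}\Lambda/\operatorname{cap}\Sigma)^n\ge1$$

by the minimality of $\Sigma$. Thus (5.2) holds in both cases.

The assertion now follows from (4.1), the bound (4.4) at the origin, and Lemma 4.4. ∎

By section 2.2, the theorem has the following meaning for the SGFE system.

- If $\rho(a)<1$, then $(\min_{j\le n}\|r_j\|)^{1/n}\to\rho(a)$. For every tolerance, the iteration count is the same for all sufficiently large $k$.
- If $\rho(a)>1$, then $\inf_n\|r_n\|>0$. For every smaller tolerance, more than $k$ iterations are needed. The residual at step $k$ is at least $\rho(a)^{k-o(k)}$.

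The second case is not a defect of the Krylov space. Since $\Lambda$ lies in the right half-plane, Lemma 3.2 shows that a sufficiently damped Richardson iteration converges geometrically for every $a>0$. The same is therefore true for GMRES.

### 5.2. Scalings close to the limit

The next lemma shows that the spectrum outside $\mathbb D$ is covered by the projection of $\Sigma$ onto the real axis.

**Lemma 5.2.** *For regular $a$, we have $\Lambda\setminus\mathbb D\subset\{\operatorname{Re}\zeta:\zeta\in\Sigma\}$.*

*Proof.* Let $x\in\Lambda\setminus\mathbb D$. By Lemma 3.1, the poles of $r_0^TH(\lambda I-T)^{-1}r_0$ outside $\mathbb D$ are real and simple. The residue at such a pole is $z^THz\ge0$, where $z$ is the component of $r_0$ in the eigenspace.

Locally in $y$, we separate the poles near $x$ by a fixed small circle. Since $\Xi$ is compact, averaging gives

$$F(\lambda)=\int\frac{d\sigma(\xi)}{\lambda-\xi}+F_0(\lambda)$$

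for nonreal $\lambda$ near $x$. Here $\sigma$ is a finite positive measure on $\mathbb R$, and $F_0$ is holomorphic at $x$. By Lemma 3.1(a), $\sigma$ has no atoms.

For almost every $y$, the polynomial $\chi(\cdot,y)$ is the minimal polynomial of $r_0$ with respect to $T(y)$. Its roots near $x$ then have positive residues by (3.3). By continuity of the roots, $x\in\operatorname{supp}\sigma$.

Suppose that the vertical line through $x$ misses $\Sigma$. Then a vertical strip around it misses $\Sigma\cup\mathbb D$. The continuation from Theorem 4.2 agrees with $F$ on the upper and lower halves of this strip. Thus $F$ extends meromorphically across the real axis near $x$. By Stieltjes inversion, $\sigma$ vanishes near $x$, which is a contradiction. ∎

**Theorem 5.3.** *With the constants from (2.2), let*

$$\kappa=\frac{\bar a+\bar\beta}{a^*l},\qquad d=\frac13\min\Big\{\frac{c_1}{2a^*+\bar\beta/l^2},\ 1-l\Big\}.$$

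*Every regular $a\ge a^*$ with $\varepsilon=\sqrt{1-a^*/a}\le d$ satisfies*

$$\rho(a)\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\exp\big(6\sqrt{\varepsilon/d}\big).$$

*In particular, $\rho(a)<1$ for all regular $a$ in an interval above $a^*$ whose length depends only on the bounds in (2.2).*

*Proof.* Put $L=\kappa l$. The assumption on $\varepsilon$ and the inequality $\bar a\ge a^*+c_1$ imply $a\le2a^*$ and $l\le1-\varepsilon\le1+\varepsilon\le L$. By Lemma 3.1 and (S2), both $\Lambda$ and $\Sigma$ lie in the rectangle $[l,L]+i[-\varepsilon,\varepsilon]$.

Let $\lambda_0\in\Lambda$. Choose a continuous, piecewise analytic root $\lambda(y_1)$ of $\chi$ through $\lambda_0$, with the other variables fixed. Outside $\mathbb D$, differentiation of (3.1) gives

$$\lambda'=\frac{u^T(\partial\hat A/\partial y_1)u}{1-\beta/\lambda^2}.$$

By (3.3) and (2.2), the distance $|\lambda-1|$ increases there with speed at least $3d/(2\sqrt3)$. In particular, the root cannot return to $\mathbb D$ after leaving it.

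At $y_1=\sqrt3$ we have $\alpha-1\ge c_1/a-\varepsilon^2$. Hence (3.2) gives $|\lambda-1|\ge3d-\varepsilon^2\ge d+\varepsilon$ at this endpoint. Whether or not the root meets $\mathbb D$, it therefore sweeps out an interval in $\Lambda\setminus\mathbb D$ of length at least $d$. The closure $J$ of this interval satisfies $\operatorname{dist}(\operatorname{Re}\lambda_0,J)\le2\varepsilon$.

We compare $g$ with the potential of the projected equilibrium measure,

$$U(\lambda)=\int\log|\lambda-\operatorname{Re}\zeta|\,d\omega(\zeta)-\log\operatorname{cap}\Sigma.$$

Since $U(\operatorname{Re}\lambda)\le g(\lambda)$, Lemma 5.2 shows that $U\le0$ on $J$. Thus $U\le g_J$ by the maximum principle. The imaginary parts of $\lambda_0$ and $\zeta\in\Sigma$ differ by at most $2\varepsilon$. With (4.2), we obtain

$$g(\lambda_0)\le U(\operatorname{Re}\lambda_0+2i\varepsilon)\le g_J(\operatorname{Re}\lambda_0+2i\varepsilon)\le2\sqrt{3\varepsilon/d}.$$

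The maximum principle and (4.2) also give

$$g(0)\ge g_{[l,L]}(0)-\max_\Sigma g_{[l,L]}\ge\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}-2\sqrt{\varepsilon/d}.$$

Inserting both estimates into (5.1) proves the assertion. ∎

## 6. Spatially constant viscosity

We determine the exact limit for the scaling in the case which [1] singles out as physically relevant.

Let $A(y)=\nu A$, with $\nu$ uniform on $[\underline\nu,\bar\nu]$ and $0<\underline\nu<\bar\nu$. We use exact Laplace solves, $\widetilde A=A$, so that $a^*=\underline\nu$. Let $\beta_1,\beta_2,\dots$ be the distinct eigenvalues of $\widetilde S^{-1}BA^{-1}B^T$, and let $\beta_0=0$ represent the discretely divergence-free velocities.

We expand $A^{-1/2}f$ and $\widetilde S^{-1/2}t$ in the singular vectors of $\widetilde S^{-1/2}BA^{-1/2}$. The coefficient vectors belonging to $\beta_i$ are denoted by $f_i$ and $t_i$, with $t_0=0$. An index $i$ is *active* if $(f_i,t_i)\ne0$. We assume that some $i\ge1$ is active, and define

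$$a^{**}=\min_{i\ge1\text{ active}}\frac{(\underline\nu+\beta_i)^2}{4\beta_i}=a^*+\min_{i\ge1\text{ active}}\frac{(\underline\nu-\beta_i)^2}{4\beta_i}.$$

The matrix $T$ splits into blocks of order one and two, as in the deterministic analysis of [7, Lemma 3.1]. Up to the factor $a$, their characteristic polynomials are

$$\chi_0(\lambda,\nu)=a\lambda-\nu,\qquad \chi_i(\lambda,\nu)=a\lambda^2-(\nu+\beta_i)\lambda+\beta_i.$$

These are irreducible, so $\Lambda$ consists of the roots of the active $\chi_i$ for $\nu\in[\underline\nu,\bar\nu]$. It is real exactly when $a\le a^{**}$. Nonreal roots satisfy

$$|\lambda|^2=\beta_i/a,\qquad|\lambda-1|^2=1-\nu/a. \tag{6.1}$$

To compute $F$, put $\alpha=\nu/a$ and $\beta=\beta_i/a$. A block of order two in which $r_0$ has the components $(u,p)$ contributes the mean of

$$\frac{(\alpha-1)\big((\lambda-\beta)u^2+2\sqrt\beta\,up\big)+(\lambda-\alpha)p^2}{\lambda^2-(\alpha+\beta)\lambda+\beta}.$$

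At the value of $\alpha$ where the denominator vanishes, the numerator equals $(1-1/\lambda)((\lambda-\beta)u+\sqrt\beta\,p)^2$. Integration over $\nu$, including the scalar blocks, yields

$$F(\lambda)=\frac{\lambda-1}{(\bar\nu-\underline\nu)\lambda^2}\sum_{i\text{ active}}w_i(\lambda)\log\frac{\chi_i(\lambda,\underline\nu)}{\chi_i(\lambda,\bar\nu)}+\text{a Laurent polynomial}. \tag{6.2}$$

Here $w_i\not\equiv0$ is the polynomial with $w_i(\lambda)=|\lambda f_i-\sqrt{\beta_i}\,t_i|^2$ for real $\lambda$. We call the data *generic* if no nonempty signed sum of distinct active $w_i$ vanishes identically. This holds for almost all $(f,t)$ and does not depend on $a$ or the viscosity.

Let $Z$ be the set of roots of the active $\chi_i$ for $\nu\in\{\underline\nu,\bar\nu\}$. By (6.2), all branch points of $F$ belong to $Z$. The interior points of the circular arcs (6.1) thus present no obstacle to the continuation. The following lemma shows that $\Sigma$ cannot approximate such an arc well enough when it also comes close to the origin.

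**Lemma 6.1.** *Let $\Sigma_j$ be compact sets satisfying (S1) with bounded degree, and let $g_j$ be their Green functions. Assume that each $\Sigma_j$ contains a continuum of diameter at least $c>0$ whose distance to the origin tends to zero. If $\Gamma_0$ is a fixed nondegenerate arc of the unit circle, then $\max_{\Gamma_0}g_j>g_j(0)$ for all large $j$.*

*Proof.* Suppose that the inequality fails along a subsequence. Let $Q_j=(2\partial g_j/\partial\lambda)^2$. After a further extraction, the zeros and poles of $Q_j$ converge on the Riemann sphere, and there are $b_j>0$ with $b_j^2Q_j\to Q\not\equiv0$. Here $Q$ is rational, and the convergence is locally uniform outside a finite set $X$. We include the zeros and poles of $Q$ in $X$.

The functions $G_j=b_jg_j\ge0$ are subharmonic. Their gradients are locally uniformly bounded outside $X$. For large $j$, each of them vanishes somewhere on a fixed small circle about the origin which avoids $X$. Hence a subsequence converges locally uniformly outside $X$ to a subharmonic function $G$. By the maximum principle, the $G_j$ are locally uniformly bounded in all of $\mathbb C$.

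This boundedness has two consequences. First, Beurling's projection theorem, applied to the continua, gives $G_j(0)\to0$. Therefore $G=0$ on $\Gamma_0\setminus X$. Second, Caccioppoli's inequality bounds the local integrals of $|\nabla G_j|^2=b_j^2|Q_j|$. By Fatou's lemma, $Q$ is locally integrable, so it has at most a simple pole at the origin.

Near a point of $\Gamma_0\setminus X$, we use the conformal coordinate $\phi_j=\int b_j\sqrt{Q_j}\,d\lambda$. In this coordinate, $G_j$ has gradient $(\pm1,0)$ almost everywhere. It is thus a convex function of $\operatorname{Re}\phi_j$ with slopes $\pm1$. In the limit, we obtain locally

$$G=|\operatorname{Re}\phi-c'|+c'',\qquad\phi=\int\sqrt Q\,d\lambda. \tag{6.3}$$

Since $G$ vanishes on the arc, $\operatorname{Re}\phi$ is constant along it. Hence $\lambda^2Q(\lambda)$ is real on an arc of the unit circle. This rational function vanishes at the origin, and by reflection it also vanishes at infinity.

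It follows that $|\nabla G|=O(|\lambda|^{-3/2})$, so $G$ is bounded. A bounded subharmonic function on $\mathbb C\setminus X$ is constant. This contradicts (6.3). ∎

**Theorem 6.2.** *In the setting of this section, the following statements hold for regular scalings.*

(a) *If the data are generic and $a\le a^{**}$, then $\rho(a)=e^{-g_\Lambda(0)}<1$ for every $\bar\nu$. This is the best factor attainable in the Krylov spaces.*

(b) *Fix the finite element matrices, the data, $\underline\nu$ and a compact set $I\subset(a^{**},\infty)$. For all sufficiently large $\bar\nu$, we have $\rho(a)>1$ for every regular $a\in I$.*

(c) *Let the index $0$ be active, and let $\beta_+$ be the largest active eigenvalue. Assume $a\ge(\bar\nu+\beta_+)^2/\beta_+$ and $\underline\nu\le a\vartheta/2$, where $\vartheta=\min\{\bar\nu/a,\ \underline\beta/(\bar\nu+\underline\beta),\ (\underline\beta/a)^{1/2}\}$. Then*

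$$\log\rho(a)\ge\frac{(\bar\nu-\underline\nu)^2}{128\,a\beta_+}-\sqrt{\frac{8\underline\nu}{a\vartheta}}.$$

*Proof.* (a) Both $\Lambda$ and $\Sigma$ are real. On each interval of $\Lambda\setminus Z$, the jump of (6.2) across the real axis is a nonzero rational function times a nonempty signed sum of the $w_i$. For generic data it does not vanish identically. Thus $\Lambda\subset\Sigma$, and $\Sigma=\Lambda$ by minimality. Formula (5.1) gives the factor. Its optimality follows from Lemma 3.2 and the Bernstein–Walsh inequality.

(b) As $\bar\nu\to\infty$, one root of $\chi_i(\cdot,\bar\nu)$ tends to zero for each active $i\ge1$. The other points of $Z$ stay away from the origin, uniformly for $a\in I$.

Consider a loop which encloses some of the small roots and no other point of $Z$. Along it, $F$ changes by a nonzero rational function times a sum of the corresponding $w_i$. This sum does not vanish, because all $w_i$ are nonnegative on $\mathbb R$. Since $F$ is single-valued outside $\Sigma$, the small roots belong to $\Sigma$. For the same reason, a component of $\Sigma$ containing one of them also contains one of the remaining points of $Z$. This provides the continua required in Lemma 6.1.

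Let $i$ attain the minimum in the definition of $a^{**}$. By (6.1), for large $\bar\nu$ the set $\Lambda$ contains an arc $\{\sqrt{\beta_i/a}\,e^{i\theta}:|\theta|\le\theta_0\}$, with $\theta_0>0$ independent of $a\in I$. The number of singular points of $F$ is bounded. After rescaling, Lemma 6.1 applies to every sequence $\bar\nu_j\to\infty$ with regular $a_j\in I$. It gives $\max_\Lambda g>g(0)$.

(c) Put $r=\sqrt{\beta_+/a}$, so that $(\bar\nu+\beta_+)/a\le r$. Every $\zeta\in Z$ then satisfies $|\zeta|\le r$. Let $\lambda_0\in\Lambda$ be a root belonging to $\beta_+$ and $\nu=(\underline\nu+\bar\nu)/2$. It has modulus $r$ and real part in $(0,r/2]$.

We have $|\zeta-\lambda_0|\ge\eta:=(\bar\nu-\underline\nu)/(4a)$ for all $\zeta\in Z$. For nonreal $\zeta$, this follows from the second identity in (6.1). For real $\zeta$, it follows from $|\operatorname{Im}\lambda_0|\ge\sqrt3\,r/2$. By the parallelogram law, $Z$ lies in the disk

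$$|\zeta+\lambda_0|^2\le4r^2-\eta^2.$$

By (6.2) and (S2), so does $\Sigma$. Comparison with the Green function of this disk gives

$$g(\lambda_0)\ge-\frac12\log\Big(1-\frac{\eta^2}{4r^2}\Big)\ge\frac{\eta^2}{8r^2}=\frac{(\bar\nu-\underline\nu)^2}{128\,a\beta_+}.$$

The point $\underline\nu/a\le\vartheta/2$ is a logarithmic branch point of (6.2). All other points of $Z$ have modulus at least $\vartheta$. As in (b), a component of $\Sigma$ joins $\underline\nu/a$ to one of them. Thus (4.2) gives $g(0)\le\sqrt{8\underline\nu/(a\vartheta)}$, and (5.1) completes the proof. ∎

If $\underline\nu$ equals an active eigenvalue $\beta_i$, then $a^{**}=a^*$. In that case, part (b) gives exponential divergence for arbitrarily small violations of the scaling condition. This is consistent with Theorem 5.3, whose interval shrinks as the viscosity range grows.

The bound in part (c) involves the mesh only through spectral bounds. It shows that divergence also occurs on arbitrarily fine meshes for a fixed viscosity range, provided that $\underline\nu$ is small enough.

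## 7. Conclusion

We have determined the asymptotic convergence factor of the BPCG method for SGFE Stokes systems without assuming that its bilinear form is definite. In the setting of section 2, and apart from countably many scalings, the findings are as follows.

- The Ritz values are distributed on a set of minimal capacity. The convergence factor compares the Green function of this set on the excited spectrum with its value at the origin.
- A sufficiently small overestimate of $a^*$ preserves convergence. Its admissible size depends only on spectral bounds, and hence not on the mesh.
- For spatially constant viscosity, exact Laplace solves and generic data, the method converges for every upper viscosity bound as long as the excited spectrum is real. Otherwise, for a large enough upper bound, the residual grows exponentially and the independence of the chaos degree is lost.

These results concern exact arithmetic and the range $n\le k$. The number of steps before the asymptotic rate sets in may depend on the mesh, and we have not optimized the constants. In particular, we do not predict the iteration counts reported in [1] for $k=2$. The results show that the robustness observed there has a rigorous counterpart near $a^*$, and that it fails in general at high chaos degree.
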